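# The price of anarchy of Smith's rule for weighted jobs on related machines is 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the price of anarchy of weighted scheduling games on related machines. The machines have different speeds and sequence their jobs by Smith's rule. Every job may use every machine and minimizes its own completion time, and the social cost is the weighted sum of completion times. Our main result is that the price of anarchy, taken over all numbers of machines, is exactly 4, the same as for unrelated machines. It is $4-\Theta(1/\log m)$ for $m$ machines and $4-(8+o(1))/K$ for $K$ distinct speeds. The lower bounds hold for every pure equilibrium of our instances, and the upper bounds extend to coarse correlated equilibria. We also give a different common priority list whose pure price of anarchy on related machines is at most $10/3$.

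## 1 Introduction

When users choose for themselves among servers of different speeds, they ignore the delay that they cause to those served after them. A short job may take a place on a fast server to save a moment, while the long jobs behind it have no reasonable alternative. The *price of anarchy* of Koutsoupias and Papadimitriou [14] measures the resulting loss as the worst ratio between the cost of an equilibrium and the optimal cost.

For the weighted sum of completion times, the natural sequencing policy is *Smith's rule*, which processes jobs in non-increasing order of weight per unit of size and is optimal on a single machine [15]. Its price of anarchy is known in two of the three classical machine models. For identical machines, the pure price of anarchy is $(1+\sqrt2)/2$, by the theorem of Kawaguchi and Kyan [13]. For unrelated machines it is 4, by the work of Correa and Queyranne [5] and Cole et al. [4]. The known instances that approach 4 restrict each job to a subset of the machines.

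We are interested in the third model, related machines, where only the speeds differ and no machine is forbidden. For unit weights, Hoeksma and Uetz [9] proved a lower bound of $e/(e-1)$ and an upper bound of 2. Berger, Rouhani and Schröder [1] studied the dependence on the number $m$ of machines and obtained the upper bound $2-1/(4m-2)$. For general weights, the published bounds that we know of are the inherited ones, $e/(e-1)$ and 4. Kashaev [12] lists as open whether the upper bound of 4 can be improved.

We show that it cannot, and we determine how fast 4 is approached. With at most $m$ machines the price of anarchy is $4-\Theta(1/\log m)$. With at most $K$ distinct speeds it is $4-(8+o(1))/K$ as $K\to\infty$. Pure equilibria are the outputs of greedy list scheduling in Smith's order, so the same expressions give the worst-case ratio of that algorithm. This is the counterpart of the Kawaguchi–Kyan theorem for related machines.

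Related machines do become easier once the policy can be chosen. For unrelated machines, no deterministic, non-preemptive, strongly local policy without inserted delays has a pure price of anarchy below 4 [4]. For related machines, we obtain $10/3$ by rounding the Smith ratios and putting longer jobs first among equal rounded ratios. Table 1 summarizes the bounds for Smith's rule.

**Table 1.** Pure price of anarchy under Smith's rule.

| Problem setting | Lower bound | Upper bound |
|---|---|---|
| $P\Vert\sum w_jC_j$ | $(1+\sqrt2)/2$ [13] | $(1+\sqrt2)/2$ [13] |
| $Q\Vert\sum C_j$ | $e/(e-1)$ as $m\to\infty$ [9] | $2-1/(4m-2)$ [1] |
| $R\Vert\sum w_jC_j$ | 4 [5] | 4 [4] |
| $Q\Vert\sum w_jC_j$, $K$ speeds | $4-(8+o(1))/K$ (Theorem 1) | $4-(8-o(1))/K$ (Theorem 3) |
| $Q\Vert\sum w_jC_j$, $m$ machines | $4-O(1/\log m)$ (Theorem 2) | $4-\Omega(1/\log m)$ (Theorem 4) |

Our lower bounds use geometrically spaced speeds, as do the makespan constructions in [3,6]. Bhawalkar, Gairing and Roughgarden [2] used a separation of scales to remove strategy restrictions in weighted congestion games on parallel links. Our upper bounds start from the argument of Cole et al. [4] and show that its inequalities cannot all be nearly tight unless there are many different speeds.

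Section 2 defines the game and gives an exact expression for the gap to the bound 4. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Section 5 analyzes the rounded priority list, and Section 6 concludes.

## 2 Preliminaries

There is a set $J=\{1,\dots,n\}$ of jobs and a set $M$ of machines. Job $j$ has size $p_j>0$, weight $w_j>0$ and Smith ratio $\rho_j=w_j/p_j$. It takes time $p_j/s_i$ on machine $i$, whose speed is $s_i>0$. Except in Section 5, all machines use the priority list $1,\dots,n$, where $\rho_1\ge\dots\ge\rho_n$. In a schedule $\tau\in M^n$, the completion times and the social cost are
$$C_j(\tau)=\sum_{k\le j:\ \tau_k=\tau_j}\frac{p_k}{s_{\tau_j}},\qquad SC(\tau)=\sum_j w_jC_j(\tau).$$
The *height* $h_i(\tau)$ of machine $i$ is the total processing time of its jobs. We write $x^+=\max\{x,0\}$.

### 2.1 Optimal Schedules

Let $\tau^*$ minimize $SC$, and put $OPT=SC(\tau^*)$. Since Smith's rule is optimal on each machine, $OPT$ is the minimum over all assignments and all sequencings.

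We call the weights *proportional* if $w_j=p_j$ for all $j$. Every list is then a Smith order, and
$$SC(\tau)=\frac12\sum_i s_ih_i(\tau)^2+\frac12\sum_j\frac{p_j^2}{s_{\tau_j}}.\tag{1}$$

### 2.2 Equilibria and Price of Anarchy

A random schedule $\tau$ is a *coarse correlated equilibrium* if
$$\mathbb E\,C_j(\tau)\le \mathbb E\,C_j(\tau_{-j},i)\qquad\text{for all } j\in J,\ i\in M,$$
where $(\tau_{-j},i)$ is obtained by moving $j$ to machine $i$. This notion includes mixed Nash and correlated equilibria. A deterministic schedule with this property is a *pure Nash equilibrium*. The price of anarchy of a class of instances is the supremum of $\mathbb E\,SC(\tau)/OPT$ over its instances and equilibria.

A job is affected only by the jobs before it in the list. Hence the pure Nash equilibria are exactly the possible outputs of the following greedy algorithm [10,11].

> **Algorithm 1.** Take the jobs in the order of the priority list. Append each job to a machine on which it completes earliest.

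The next reduction goes back to Kawaguchi and Kyan [13].

**Lemma 1.** *Fix the machines. If $\mathbb E\,SC(\tau)\le\beta\cdot OPT$ for all coarse correlated equilibria of all instances with proportional weights and any list, then the same holds for arbitrary weights.*

*Proof.* Put $\rho_{n+1}=0$. For every schedule,
$$SC(\tau)=\sum_{k=1}^n(\rho_k-\rho_{k+1})\sum_{j\le k}p_jC_j(\tau).$$
The restriction of an equilibrium to the jobs $1,\dots,k$ is an equilibrium for these jobs, whatever their weights. Thus $\mathbb E\sum_{j\le k}p_jC_j(\tau)\le\beta\sum_{j\le k}p_jC_j(\tau^*)$. Multiply by $\rho_k-\rho_{k+1}\ge0$ and sum over $k$. ∎

Now let the weights be proportional, let $\tau$ be a coarse correlated equilibrium, and let $\sigma$ be any schedule. Define
$$c_j=\mathbb E\,C_j(\tau),\qquad h_i=\mathbb E\,h_i(\tau),\qquad g_i=h_i(\sigma),\qquad N=\mathbb E\,SC(\tau),$$
$$D=\frac12\,\mathbb E\sum_j\frac{p_j^2}{s_{\tau_j}},\qquad V=N-\frac12\sum_i s_ih_i^2,\qquad \Delta=4\,SC(\sigma)-N.$$
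By (1) and Jensen's inequality, $V\ge D$, with equality if $\tau$ is pure.

Call a vector $a=(a_i)_{i\in M}$ *admissible* if $0\le a_i\le h_i$ and $c_j\le a_i+p_j/s_i$ for all $i$ and $j$. The equilibrium condition implies that $a=h$ is admissible.

**Lemma 2.** *Let $a$ be admissible, and put $\Gamma=\sum_jp_j\,(a_{\sigma_j}+p_j/s_{\sigma_j}-c_j)$. Then*
$$\Delta=V+\frac12\sum_i s_i(h_i^2-a_i^2)+2\Gamma+\frac12\sum_i s_i(a_i-2g_i)^2,\tag{2}$$
*and all four terms are non-negative.*

*Proof.* We have $\Gamma=\sum_is_ia_ig_i+\sum_jp_j^2/s_{\sigma_j}-N$. Together with (1), this gives
$$4\,SC(\sigma)=\sum_is_i(2g_i^2-2a_ig_i)+2\Gamma+2N.$$
Subtract $N$, substitute $N=V+\frac12\sum_is_ih_i^2$, and complete the square. Non-negativity follows from admissibility and $V\ge D$. ∎

Lemmas 1 and 2 recover the upper bound of 4 from [4]. In the next two sections we determine how small $\Delta/N$ can be.

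## 3 A lower bound for the price of anarchy of $Q\Vert\sum w_jC_j$

We first show how to build an instance with prescribed equilibrium heights. We then choose its parameters, first for $K$ speeds and then for $m$ machines.

### 3.1 The Instances

The parameters are levels $b_1>\dots>b_K>0$, positive integers $S_1,\dots,S_K$, an integer $R\ge3$, and a small number $\zeta>0$ that is chosen last. Put
$$r_k=R^{-k},\qquad Z_k=S_1+\dots+S_k,\qquad Z_0=0,\qquad d_k=b_{k-1}-b_k\quad(k\ge2).$$
Machine class $M_k$ consists of $S_kR^k$ machines of a common speed $\bar s_k$ close to $r_k$. Its total speed is therefore close to $S_k$. A job that is meant to complete at time $t$ will have size
$$f(t)=\zeta+\max_{1\le k\le K}r_k(t-b_k)^+ .$$
The function $f$ is continuous and non-decreasing. It equals $\zeta$ on $(-\infty,b_K]$, and its slope on $(-\infty,b_k]$ is at most $r_k/3$.

**Lemma 3.** *For all sufficiently small $\zeta$ there are speeds $\bar s_k\le r_k$, with $\bar s_k\to r_k$ as $\zeta\to0$, such that for each $k$ the sequence*
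$$t_0=b_k,\qquad t_{l+1}=t_l-f(t_l)/\bar s_k$$
*contains the term 0.*

*Proof.* Write $t_l(s)$ for the sequence with $s$ in place of $\bar s_k$, where $r_k/2\le s\le r_k$. The expression $t-f(t)/s$ is increasing in $t\le b_k$ and in $s$. Hence $t_l(s)$ is continuous and non-decreasing in $s$.

Let $t'=t_l(r_k)$ be the first term that is at most $b_K$. By monotonicity, $t'\ge b_K-\zeta/r_k$. All later steps have length $\zeta/r_k$, so the last non-negative term $t''=t_{l'}(r_k)$ is smaller than $\zeta/r_k$.

Put $s'=r_k(1-t''/t')$, which tends to $r_k$. We have $t_l(s')\le t'$, and the next $l'-l$ steps have total length $(t'-t'')r_k/s'=t'$. Therefore $t_{l'}(s')\le0\le t_{l'}(r_k)$, and the intermediate value theorem gives $\bar s_k$. ∎

For each machine in $M_k$ and each positive term $t$ of its sequence, create a job of size and weight $f(t)$. We call $t$ the *planned time* of this job. List all jobs by non-decreasing planned time. Let $\tau$ put every job on the machine for which it was created. In $\tau$, every job completes at its planned time, and every machine in $M_k$ has height $b_k$.

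**Lemma 4.** *For small $\zeta$, the schedule $\tau$ is a pure Nash equilibrium. It is the only one, up to exchanging identical jobs.*

*Proof.* We follow Algorithm 1 by induction on the planned time $t$. Suppose that the jobs with smaller planned times have been placed as in $\tau$, up to exchanging identical jobs.

The jobs with planned time $t$ all have size $f(t)$, and there is one for each machine whose sequence contains $t$. Such a machine offers completion time exactly $t$ to the first of these jobs, and more to a second one. It remains to show that every other machine, say in $M_k$, offers more than $t$.

If $b_k<t$, the machine offers $b_k+f(t)/\bar s_k$. This exceeds $t$ because $f(t)>r_k(t-b_k)$ and $\bar s_k\le r_k$.

Otherwise, let $t'\in(t,b_k]$ be its next planned time. Its current height is $t'-f(t')/\bar s_k$, so it offers
$$t'-\frac{f(t')-f(t)}{\bar s_k}\ \ge\ t'-\frac{r_k}{3\bar s_k}(t'-t)\ >\ t.\qquad∎$$

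*Remark.* The list is a shortest-first list. Replacing the weights by $p_j^{1-\xi}$, for a small $\xi>0$, keeps the equilibria and changes all costs arbitrarily little. Only identical jobs then have equal Smith ratios. So the lower bounds below do not depend on how Smith's rule breaks ties.

We next define a better schedule $\sigma$. Assume that $d_{k+1}<Rd_k$ for $2\le k<K$. The lines $r_k(t-b_k)$ and $r_{k+1}(t-b_{k+1})$ cross at
$$u_k=b_k+\frac{d_{k+1}}{R-1}\qquad(1\le k<K).$$
The assumption gives $u_1>\dots>u_{K-1}$. Consequently,
$$f(t)=\zeta+r_k(t-b_k)\qquad\text{for }u_k\le t\le u_{k-1}\text{ and }2\le k<K.\tag{3}$$

For $2\le k<K$, let $J_k$ consist of the jobs with planned time in $(u_k,u_{k-1}]$. Let $J_K$ consist of those with planned time at most $u_{K-1}$. Since $u_1>b_1$, these sets partition $J$.

The schedule $\sigma$ leaves $M_1$ empty. For $k\ge2$, it takes the jobs of $J_k$ from longest to shortest and assigns each to a least loaded machine of $M_k$. As before, $g_i=h_i(\sigma)$.

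**Lemma 5.** *For all sufficiently small $\zeta$, and with an absolute implied constant,*
$$\Delta\le\frac12\sum_{j\notin J_K}\frac{p_j^2}{s_{\tau_j}}+\frac12\sum_{k<K}\sum_{i\in M_k}s_i(b_k-2g_i)^2+O\!\left(\frac{Z_K^2b_{K-1}^2}{S_K}\right).\tag{4}$$

*Proof.* Apply (2) with $a=h$ and $V=D$. By (3), the jobs outside $J_K$ contribute an amount to $\Gamma$ that tends to 0 with $\zeta$.

Put $u=u_{K-1}\le2b_{K-1}$. The jobs in $J_K$ complete by time $u$ in $\tau$, so their total size is at most $Z_Ku$. Each takes time at most $u$ on its machine in $\tau$. The same holds on a machine of $M_K$ for small $\zeta$, because $f(u)=\zeta+r_K(u-b_K)$. These jobs therefore contribute $O(Z_Ku^2)$ to $D$ and to $\Gamma$.

Finally, the heights of $M_K$ in $\sigma$ are $O(Z_Ku/S_K)$. Hence $M_K$ contributes $O(Z_K^2u^2/S_K)$ to the last sum in (2). ∎

### 3.2 The Case of $K$ Speeds

**Theorem 1.** *As $K\to\infty$, there are instances of $Q\Vert\sum w_jC_j$ with at most $K$ distinct speeds in which every pure Nash equilibrium under Smith's rule costs at least $\bigl(4-\frac{8+o(1)}{K}\bigr)OPT$.*

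*Proof.* First fix the numbers $b_k$ and $S_k$, with $S_k\le Z_{k-1}$ for $k\ge2$. Let $R\to\infty$, and take $\zeta$ so small that $\zeta/r_K\to0$ and $\bar s_k/r_k\to1$. Then $u_k\to b_k$, and every job takes time $o(1)$ on its machine in $\tau$. In particular, the first sum in (4) tends to 0.

Put $\gamma_k=Z_{k-1}d_k/S_k$, and let $2\le k<K$. Consider a job of $J_k$ with planned time $t$. The jobs of $J_k$ with planned time at least $t$ have total size $Z_{k-1}(b_{k-1}-t)+o(1)$. So, by (3), the machine that receives this job in the construction of $\sigma$ reaches a height of at most
$$\frac{Z_{k-1}}{S_k}(b_{k-1}-t)+(t-b_k)+o(1)\le\gamma_k+o(1).$$
The average height of $M_k$ in $\sigma$ also tends to $\gamma_k$. Hence the average of $g_i^2$ over $M_k$ tends to $\gamma_k^2$. In the limit, (4) and (1) give
$$\Delta\le\frac12S_1b_1^2+\frac12\sum_{k=2}^{K-1}S_k(b_k-2\gamma_k)^2+O\!\left(\frac{Z_K^2b_{K-1}^2}{S_K}\right),\qquad N\ge\frac12\sum_kS_kb_k^2.\tag{5}$$
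Both bounds are continuous and homogeneous of degree one in $(S_k)$. By rational approximation and scaling, we may therefore allow positive real $S_k$.

We now choose the parameters, and asymptotic notation from here on refers to $K\to\infty$. Let $L=\lceil\sqrt K\rceil$. We use $K-L+1$ classes, numbered $L,\dots,K$. For $L\le k\le K-L$, define
$$F_k=k^{3/2}(K-k)^{1/2},\qquad \varepsilon_k=\sqrt{\frac2k+\frac2{K-k}},\qquad b_k=\sqrt{F_k/Z_k},$$
where $Z_L=S_L=1$ and $Z_k=e^{\varepsilon_k}Z_{k-1}$ for $k>L$. For $k>K-L$, put $Z_k=2Z_{k-1}$ and $b_k=\frac23b_{k-1}$. As always, $S_k=Z_k-Z_{k-1}$.

Consider the range $L<k\le K-L$. Uniformly in this range, $\varepsilon_k=O(K^{-1/4})$ and
$$\varphi_k:=\ln\frac{F_k}{F_{k-1}}=\frac3{2k}-\frac1{2(K-k)}+O(\varepsilon_k^4)=\frac2k-\frac{\varepsilon_k^2}4+O(\varepsilon_k^4).$$
Thus $\varphi_k=O(\varepsilon_k^2)$. For large $K$, the levels decrease and $S_k\le Z_{k-1}$, as required. Moreover,
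$$\frac{2\gamma_k}{b_k}=\frac{2\left(e^{(\varepsilon_k-\varphi_k)/2}-1\right)}{e^{\varepsilon_k}-1}=1-\frac{\varphi_k}{\varepsilon_k}-\frac{\varepsilon_k}4+O(\varepsilon_k^2)=1-\frac2{k\varepsilon_k}+O(\varepsilon_k^2),$$
$$S_kb_k^2=F_k(1-e^{-\varepsilon_k})=(1+o(1))\,k\sqrt{2K}.$$
Summing over this range, we find
$$\sum_kk\Bigl(\frac2{k\varepsilon_k}\Bigr)^2=\sum_k\frac{2(K-k)}K=(1+o(1))K,\qquad \sum_kk\,\varepsilon_k^4=O(\sqrt K).$$
By the Cauchy–Schwarz inequality, the cross terms are $o(K)$. So this range contributes $(\frac12+o(1))K\sqrt{2K}$ to the bound on $\Delta$, and $(\frac14+o(1))K^2\sqrt{2K}$ to the bound on $N$.

The other terms of the bound on $\Delta$ are negligible. The first class contributes $F_L/2=O(K^{5/4})$. For $k>K-L$ we have $2\gamma_k=b_k$. The last term in (5) is $O(F_{K-L}(8/9)^L)=o(1)$.

Hence we obtain instances with $\Delta/N\le(2+o(1))/K$. Since $N/OPT\ge4/(1+\Delta/N)$, the theorem follows from Lemma 4. ∎

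In this construction, $b_k=b_K+\sum_{l>k}S_l\gamma_l/Z_{l-1}$. This is a discrete form of the adjoint of Hardy's averaging operator, and the ratio 4 corresponds to the constant in Hardy's inequality [8].

### 3.3 The Case of $m$ Machines

The limit $R\to\infty$ gives no control over the number of machines. We now keep $R$ fixed.

**Theorem 2.** *There is a constant $\alpha_1$ such that, for every $m\ge2$, some instance of $Q\Vert\sum w_jC_j$ with at most $m$ machines has the property that every pure Nash equilibrium under Smith's rule costs at least $(4-\alpha_1/\log m)\,OPT$.*

*Proof.* Let $q$ be a large integer, and set
$$R=3,\quad K=q^2,\quad \varepsilon=\frac1q,\quad S_k=\lceil qe^{\varepsilon k}\rceil,\quad y_k=100q+\min\{k,K-k\},\quad b_k=y_ke^{-\varepsilon k/2}.$$
All implied constants below are absolute, and errors that vanish with $\zeta$ are absorbed in them. Write $\omega_k=q/y_k$. For large $q$ we have $\varepsilon\le\omega_k\le1/100$, and also $e^{-\varepsilon k}\le q/(q+k)\le100\,\omega_k$.

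Since $|y_{k-1}-y_k|\le1$, we have
$$d_k=\frac{\varepsilon b_k}2(1+O(\omega_k)),\qquad 0.48\,\varepsilon\le\frac{d_k}{b_k}\le0.52\,\varepsilon .$$
Thus $d_{k+1}<2d_k$. So $\sigma$ is defined, and $b_k<u_k<b_{k-1}$ for $2\le k<K$. Fix such a $k$. Then
$$u_{k-1}-u_k=\frac{3d_k-d_{k+1}}2=\frac{\varepsilon b_k}2(1+O(\omega_k)),\qquad f(u_{k-1})=O(\varepsilon b_k3^{-k}).$$

We first estimate the total size of $J_k$. During the time interval $(u_k,u_{k-1}]$, the busy machines of $\tau$ have total nominal speed between $Z_{k-2}$ and $Z_{k-1}$. Summing a geometric series gives $Z_k=qS_k(1-e^{-\varepsilon k})(1+O(\varepsilon))$. Hence both $Z_{k-2}$ and $Z_{k-1}$ equal $qS_k(1+O(\omega_k))$. The work done in the interval is therefore $\frac12S_kb_k(1+O(\omega_k))$.

This work differs from the total size of $J_k$ only through jobs that are in process at an endpoint. A job of size $p$ that is in process at time $u$ on a machine of $M_l$ satisfies $p\le f(u)+(r_l/3)\,p/\bar s_l$, so $p\le2f(u)$. The classes before $M_k$ contain at most $S_k3^k$ machines. The difference is thus $O(\varepsilon S_kb_k)$, and $J_k$ has total size $\frac12S_kb_k(1+O(\omega_k))$.

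Each job of $J_k$ takes time $O(\varepsilon b_k)$ on $M_k$, so the heights of $M_k$ in $\sigma$ differ by $O(\varepsilon b_k)$. It follows that
$$b_k-2g_i=O(\omega_kb_k)\qquad(i\in M_k).$$
This also holds for $k=1$, since $\omega_1\ge1/101$.

In $\tau$, the jobs of $J_k$ use at most $S_k3^k$ machines, and they occupy each of them for time $O(\varepsilon b_k)$. Hence
$$\sum_{j\in J_k}\frac{p_j^2}{s_{\tau_j}}\le f(u_{k-1})\cdot S_k3^k\cdot O(\varepsilon b_k)=O(\varepsilon^2S_kb_k^2).$$

Finally, $S_kb_k^2=\Theta(qy_k^2)$, $Z_K=O(qS_K)$ and $y_K=100q$. So (4) and (1) yield
$$\Delta=O\Bigl(\sum_kqy_k^2\omega_k^2\Bigr)+O(q^5)=O(q^5),\qquad N=\Omega\Bigl(q\sum_ky_k^2\Bigr)=\Omega(q^7).$$
Therefore $N/OPT\ge4-O(1/q^2)$.

For large $q$, the instance has at most $2S_K3^K\le4^{q^2}$ machines. Take the largest $q$ with $4^{q^2}\le m$ and apply Lemma 4. Bounded values of $m$ are covered by increasing $\alpha_1$. ∎

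## 4 An upper bound for the price of anarchy of $Q\Vert\sum w_jC_j$

By Lemma 1, we may assume proportional weights. We use the notation of Section 2.2 with $\sigma=\tau^*$. We first show that every function of a certain kind certifies a lower bound on $\Delta$. We then fit such a function to the equilibrium.

Let $x_{ij}=\Pr[\tau_j=i]$ and $T_{ij}=\sum_{k<j}x_{ik}p_k/s_i$. The equilibrium condition reads $c_j\le T_{ij}+p_j/s_i$. For a function $\phi(i,j,t)$, define
$$\langle\phi\rangle=\sum_{i,j}s_i\int_{T_{ij}}^{T_{i,j+1}}\phi(i,j,t)\,dt.$$
If $\phi$ depends only on $j$, this equals $\sum_jp_j\phi(j)$. If $\phi$ does not depend on $j$, it equals $\sum_is_i\int_0^{h_i}\phi(i,t)\,dt$. In particular, $\langle c_j-t\rangle=V$. Also, $\langle p_j/s_i\rangle=2D\le2V$. On each interval of integration we have $c_j-t\le p_j/s_i$, so
$$\langle(c_j-t)^+\rangle\le2V,\qquad\langle(t-c_j)^+\rangle\le V.\tag{6}$$

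A *certificate* is a continuous, piecewise linear function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and all slopes in $[0,\frac12]$. For a certificate, put
$$\Phi(t)=\int_0^t\theta(x)\,dx,\qquad G(t)=t\,\theta(t)-2\Phi(t)-\frac{\theta(t)^2}4 .$$
Away from the breakpoints,
$$G'(t)=\Bigl(t-\frac{\theta(t)}2\Bigr)\theta'(t)-\theta(t).\tag{7}$$

**Lemma 6.** *For every certificate $\theta$ and every admissible vector $a$, we have $\Delta\ge\frac12\sum_is_iG(a_i)$.*

*Proof.* The bounds on the slopes give
$$\theta(a_{\sigma_j})\le\theta(t)+\tfrac12(a_{\sigma_j}-c_j)^++\tfrac12(c_j-t)^+ .$$
By admissibility, $(a_{\sigma_j}-c_j)^+\le a_{\sigma_j}+p_j/s_{\sigma_j}-c_j$. Applying $\langle\cdot\rangle$ and (6), we obtain
$$\sum_is_ig_i\theta(a_i)\le\sum_is_i\Phi(h_i)+\frac\Gamma2+V.$$
Since $\theta(t)\le t/2$, we also have $\Phi(h_i)-\Phi(a_i)\le(h_i^2-a_i^2)/4$. Hence (2) implies
$$\Delta\ge\sum_is_i\Bigl[\tfrac12(a_i-2g_i)^2+g_i\theta(a_i)-\Phi(a_i)\Bigr].$$
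The bracket equals $\frac12G(a_i)+\frac12\bigl(a_i-2g_i-\theta(a_i)/2\bigr)^2$. ∎

The next lemma is the source of the constant 8.

**Lemma 7.** *Let $K\ge1$ and $0<\delta\le1/10$, and define $\lambda$ by*
$$\frac1\lambda=\frac K{2-7\delta}+\frac5{\delta^2}.$$
*For every set $B$ of at most $K$ positive numbers, there is a certificate with $\theta(t)\le\delta t$ for all $t\ge0$ and $G(b)=\lambda b^2$ for all $b\in B$.*

*Proof.* Let $b_0=0$, and let $b_1<b_2<\cdots$ be the elements of $B$. We construct $\theta$ one interval at a time, and keep it constant after the last element.

Suppose that $\theta$ has the required properties on $[0,b_{k-1}]$. On $[b_{k-1},b_k]$, let it be constant at first and have slope $\frac12$ on a final segment. If this segment is empty, then $\theta(b_k)<\delta b_k$, and $G(b_k)<\lambda b_k^2$ by (7). Lengthen the segment continuously, and stop as soon as
$$G(b_k)=\lambda b_k^2\qquad\text{or}\qquad\theta(b_k)=\delta b_k.$$
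Up to that moment, $\theta(t)\le\delta t$ on the interval, by convexity. One of the two events must occur. Otherwise the segment would fill the interval, and (7) would give $G'(t)\ge t/2-5\delta t/4>2\lambda t$ on it, so that $G(b_k)>\lambda b_k^2$.

We will show that the second event never occurs. For $0\le v\le\delta$, define
$$\eta(v)=\lambda+\frac{v^2}4,\qquad\mu(v)=\frac{v^2}{v+\eta(v)},\qquad Y(v)=\lambda+\frac{\mu(v)^2}4 .$$
We have $\lambda\le\delta^2/5$ and $0\le v-\mu\le\eta$. It follows that
$$(1-\delta/2)\,\eta\le Y\le\eta\le\delta/20.\tag{8}$$
Put $v_0=0$ and $v_k=\theta(b_k)/b_k$. Consider step $k$ at its stopping moment, assuming that all earlier steps ended with the first event. Abbreviate $b=b_k$, $v=v_k$ and $\eta=\eta(v_k)$. We claim that
$$\mu(v_{k-1})\ \ge\ \bar\mu:=\frac{v-\eta-2v^2}{1-2v-2\eta}=\mu(v)-\frac{\eta^2}{(v+\eta)(1-2v-2\eta)}.\tag{9}$$

To prove this, let $I(t)=2t\theta(t)-2\Phi(t)=t\theta(t)+G(t)+\theta(t)^2/4$. Since $G(b)\le\lambda b^2$, we have $I(b)\le b^2(v+\eta)$. Let $zb$ be the increase of $\theta$ in step $k$. As $I'=2t\theta'$, the function $I$ increases by $b^2(2z-2z^2)$ in this step. Therefore
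$$\theta(b_{k-1})=b(v-z),\qquad I(b_{k-1})\le b^2(v+\eta-2z+2z^2).\tag{10}$$

If $k=1$, then $z=v$ and $I(b_0)=0$. So (10) gives $\bar\mu\le0=\mu(v_0)$.

If $k>1$, we may assume that $\bar\mu>0$. The quadratic polynomial
$$(v-z)^2-\bar\mu\,(v+\eta-2z+2z^2)$$
in $z$ has leading coefficient $1-2\bar\mu>0$. Its discriminant is $4\bar\mu\,[\bar\mu(1-2v-2\eta)-(v-\eta-2v^2)]=0$, so it is non-negative. By (10), $\theta(b_{k-1})^2\ge\bar\mu\,I(b_{k-1})$. Since $G(b_{k-1})=\lambda b_{k-1}^2$, we have $I(b_{k-1})=b_{k-1}^2(v_{k-1}+\eta(v_{k-1}))>0$. Dividing by $I(b_{k-1})$ proves (9).

Write $Y_k=Y(v_k)$. By (9), the bound $\mu(v)\le v+\eta$, and (8),
$$Y_k-Y_{k-1}\le\frac{\mu(v)\,(\mu(v)-\mu(v_{k-1}))}2\le\frac{\eta^2}{2(1-2.1\delta)}\le\frac{Y_k^2}{2-6.2\delta}.$$
Rearranging and using (8) once more, we get
$$\frac1{Y_{k-1}}-\frac1{Y_k}\le\frac1{2-6.2\delta-Y_k}\le\frac1{2-7\delta}.$$
Since $Y_0=\lambda$ and $k\le K$, summing over the steps gives $1/Y_k\ge5/\delta^2$. But $v_k=\delta$ would imply $Y_k\ge0.95\,\delta^2/4>\delta^2/5$, by (8). So every step ends with the first event. ∎

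**Theorem 3.** *For $Q\Vert\sum w_jC_j$ with at most $K$ distinct speeds, every coarse correlated equilibrium under Smith's rule has expected cost at most $\bigl(4-\frac8K+O(K^{-4/3})\bigr)OPT$.*

*Proof.* Let $a_i$ be the smallest value of $h_l$ among the machines $l$ with $s_l=s_i$. This vector is admissible and takes at most $K$ values. Apply Lemma 7 to its positive values, with $\delta=K^{-1/3}/10$. Then $\lambda=2/K-O(K^{-4/3})$. Lemma 6 and then (2) give
$$\Delta\ge\frac\lambda2\sum_is_ia_i^2\ge\lambda(N-\Delta).$$
Since $\Delta=4\,OPT-N$, this means that $N\le\bigl(4-\frac{4\lambda}{1+2\lambda}\bigr)OPT$. ∎

For $m$ machines, Theorem 3 alone gives a gap of order $1/m$. We improve it by showing that machines of comparable speed have nearly equal heights whenever $\Delta$ is small.

**Theorem 4.** *There is a constant $\alpha_2>0$ such that, for $Q\Vert\sum w_jC_j$ with at most $m\ge2$ machines, every coarse correlated equilibrium under Smith's rule has expected cost at most $(4-\alpha_2/\log m)\,OPT$.*

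*Proof.* Let $s$ be the largest speed, and put $K=\lceil2\log_2m\rceil$, $\delta=1/(10\sqrt K)$ and $\xi=10^{-4}$. We may assume that $m$ is so large that $1/m\le\xi\delta^2$. Indeed, the bound for one large value of $m$ covers all smaller values after decreasing $\alpha_2$.

For $k=1,\dots,K$, let group $k$ contain the machines with speed in $(2^{-k}s,\,2^{1-k}s]$. Call the remaining machines *slow*. Their total speed is at most $s/m$. For a machine $i$ in a group, let $b_i$ be the smallest expected height in that group. For a slow machine, let $b_i=0$. Write $\|x\|^2=\sum_is_ix_i^2$. We first show that
$$\|h-b\|^2\le20\Delta+8N/m.\tag{11}$$

If $i$ is in a group, deviating to the lowest machine of that group gives $c_j\le b_i+2p_j/s_i$. Hence $(t-b_i)^+\le(t-c_j)^++2p_j/s_i$. For slow machines we use $(t-\bar c)^+\le(t-c_j)^+$, where $\bar c=\max_jc_j$. Applying $\langle\cdot\rangle$ and (6) yields
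$$\frac12\sum_{i\text{ not slow}}s_i(h_i-b_i)^2+\frac12\sum_{i\text{ slow}}s_i\bigl((h_i-\bar c)^+\bigr)^2\le5V.$$
Let $l$ be a fastest machine. Then $\bar c\le h_l+\max_jp_j/s$, and so $s\bar c^2\le2sh_l^2+4D\le4N$. Now (11) follows from $h_i^2\le2((h_i-\bar c)^+)^2+2\bar c^2$ and $V\le\Delta$.

Apply Lemma 7 to the positive values among the $b_i$. For our choice of $\delta$, we have $\delta^2/6\le\lambda\le\delta/2$. By (7), $G'(t)\ge-\delta t$. As $b_i\le h_i$, this gives
$$G(h_i)\ge\lambda b_i^2-\delta h_i(h_i-b_i)\ge\lambda h_i^2-2\delta h_i(h_i-b_i).$$
We also have $2(N-\Delta)\le\|h\|^2\le2N$. Lemma 6 with $a=h$, the Cauchy–Schwarz inequality and (11) now give
$$\Delta\ge\lambda(N-\Delta)-\delta\sqrt{2N(20\Delta+8N/m)}.$$
If $\Delta\le\xi\delta^2N$, this implies $\xi\ge(1-\xi)/6-\sqrt{56\xi}$, which is false. Hence $\Delta>10^{-6}N/K$, and so $N<4\,OPT/(1+10^{-6}/K)$. ∎

Theorems 1–4 together give our main result.

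**Corollary 1.** *Under Smith's rule, the price of anarchy of $Q\Vert\sum w_jC_j$ is exactly 4. It is $4-\Theta(1/\log m)$ for at most $m$ machines, and $4-(8+o(1))/K$ for at most $K$ distinct speeds. These statements hold for pure, mixed, correlated and coarse correlated equilibria. They also hold for the pure price of stability, and for the approximation ratio of Algorithm 1 with any tie-breaking rule.*

## 5 A priority list with a pure price of anarchy below 4

The instances of Section 3 exploit the fact that an arbitrarily small advantage in Smith ratio puts a short job ahead of a long one. This suggests the following policy.

> **Rounded rule.** Round every ratio $w_j/p_j$ down to an integer power of $4/3$. List the jobs by non-increasing rounded ratio, and list jobs with equal rounded ratios by non-increasing size. Break the remaining ties by a fixed order.

The rule is deterministic and non-preemptive, and it inserts no delays. A machine needs only its own speed and the data of its own jobs. Since all machines use the same list, Algorithm 1 finds a pure Nash equilibrium. We still measure cost with the true weights and compare it with the true optimum.

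**Theorem 5.** *For $Q\Vert\sum w_jC_j$, every pure Nash equilibrium under the rounded rule costs at most $\frac{10}3\,OPT$.*

*Proof.* Let $\pi_0$ be a power of $4/3$ that exceeds all Smith ratios, and put $\pi_t=(3/4)^t\pi_0$. For $t\ge1$, bucket $t$ consists of the jobs with $\pi_t\le\rho_j<\pi_{t-1}$. Write $t(j)$ for the bucket of job $j$. In an equilibrium $\tau$, let $z_{i,t}$ be the total processing time on machine $i$ of the jobs in buckets $1,\dots,t$, with $z_{i,0}=0$.

Let $j$ be in bucket $t$, and let $l$ be the last job of that bucket on machine $\tau_j$. Then $p_l\le p_j$, and $l$ completes at time $z_{\tau_j,t}$. Since $l$ does not want to move,
$$z_{\tau_j,t}\le z_{i,t}+p_j/s_i\qquad\text{for all }i.\tag{12}$$
This is the longest-first argument of Fotakis et al. [7].

Take $i=\tau^*_j$ in (12), multiply by $y_j=w_j+\frac23\pi_{t(j)}p_j\le\frac53w_j$, and sum over $j$. Put $Q_i=\sum_{t\ge1}\pi_tz_{i,t}(z_{i,t}-z_{i,t-1})$. Since $C_j(\tau)\le z_{\tau_j,t(j)}$, we obtain
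$$SC(\tau)+\frac23\sum_is_iQ_i\le\sum_jy_j\,z_{\tau^*_j,t(j)}+\frac53\sum_j\frac{w_jp_j}{s_{\tau^*_j}}.$$
Let $g_i(v)$ be the total processing time of the jobs with $\rho_j\ge v$ that $\tau^*$ puts on machine $i$. The optimum follows Smith's rule, so, as in [4],
$$2\,OPT=\sum_is_i\int_0^\infty g_i(v)^2\,dv+\sum_j\frac{w_jp_j}{s_{\tau^*_j}}.$$
It therefore suffices to prove, for each machine $i$, that
$$\frac1{s_i}\sum_{j:\ \tau^*_j=i}y_j\,z_{i,t(j)}\le\frac53\int_0^\infty g_i(v)^2\,dv+\frac23Q_i.\tag{13}$$

Fix $i$ and drop it from the notation. Define a step function $\chi$ that is zero on $[\pi_0,\infty)$ and takes the value
$$\chi_t=\max\Bigl\{z_t,\ \frac{20z_{t-1}-15z_t}3\Bigr\}$$
on $[\pi_t,\pi_{t-1})$. This interval has length $\pi_t/3$, so the integral of $\chi$ over it is at least $\frac53(\pi_{t-1}z_{t-1}-\pi_tz_t)$. Since $\pi_tz_t\to0$, telescoping gives $\int_0^{\pi_t}\chi\ge\frac53\pi_tz_t$. For a job $j$ in bucket $t$, the bound $\chi_t\ge z_t$ then gives
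$$\int_0^{\rho_j}\chi\ \ge\ \Bigl(\rho_j+\frac23\pi_t\Bigr)z_t=\frac{y_jz_t}{p_j}.$$
Hence the left-hand side of (13) is at most
$$\int g\chi\le\frac53\int g^2+\frac3{20}\int\chi^2.$$

It remains to show that $\int\chi^2\le\frac{40}9Q$. We claim that
$$9\chi_t^2\le120\,z_t(z_t-z_{t-1})+100z_{t-1}^2-75z_t^2.$$
If $\chi_t=z_t$, the right-hand side minus the left-hand side is $(6z_t-10z_{t-1})^2$. Otherwise $0.9z_t<z_{t-1}\le z_t$, and the difference is $60(z_t-z_{t-1})(5z_{t-1}-3z_t)\ge0$.

Multiply the claim by $\pi_t$ and sum over $t$. The last two terms give $75\sum_t(\pi_{t-1}z_{t-1}^2-\pi_tz_t^2)=0$. Thus $27\int\chi^2\le120\,Q$, which proves (13). ∎

## 6 Conclusion and Future Research Ideas

For weighted jobs under Smith's rule, differences in speed alone cause as much worst-case inefficiency as unrelated processing times. The price of anarchy is 4, with a gap of order $1/\log m$ for $m$ machines and of $(8+o(1))/K$ for $K$ speeds. Smith's rule is therefore not the best common priority list for pure equilibria on related machines, since the rounded rule guarantees $10/3$.

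We have no matching lower bound for the rounded rule, and the best guarantee of a common priority list remains to be found. We have also not determined the leading constant of the $1/\log m$ term. Finally, our lower bounds use weights of very different magnitudes, so they do not determine the price of anarchy of the unweighted game studied in [1,9].
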